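# Towers of Exponentials in Undiscounted Entropy-Regularized Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an entropy-regularized stochastic game, each of two opposing players is rewarded for the causal entropy of its strategy. Savas, Ahmadi, Tanaka and Topcu solved these games for a fixed horizon and for a fixed discount factor. We show that their results have no undiscounted counterpart with elementary bounds, even when the undiscounted value is finite. Our example is a corridor with $n$ cells, two actions per player, deterministic moves and no payoffs. For fixed entropy weights, its value is $-\Theta(n)$ if the minimizer has the larger weight, zero if the weights are equal, and a tower of exponentials of height $n\pm O(1)$ if the maximizer has the larger weight. One sufficiently large payoff, independent of $n$, produces a tower for any weights. In the tower cases, the minimizer keeps its loss bounded only by using nonzero probabilities as small as the reciprocal of a tower. A variant with payoffs in $\{-1,0,1\}$ has a nonzero long-run average value that is just as small, whereas a doubly exponential bound holds without regularization. Finally, we prove that linear height is optimal for bounded action sets, in the regime where the game is fixed and the weights tend to zero at a fixed ratio.

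## I. Introduction

A zero-sum stochastic game [2] describes two opponents whose simultaneous actions determine both a payoff and the next state. Savas et al. [1] add the causal entropy of each player's strategy to that player's objective, with weights $1/\beta_1$ and $1/\beta_2$ that need not agree. They prove that the $N$-stage and $\gamma$-discounted games have values, and they compute optimal strategies by iterating a convex program.

The cost of these algorithms grows with $N$ or $1/(1-\gamma)$. Many planning tasks, however, have no natural horizon and simply end when a target is reached. In [1], entropy is discounted to keep the objective finite. One may therefore hope to remove the discount whenever the undiscounted value is finite, with bounds that depend reasonably on the size of the game.

We show that only the qualitative part of this hope is correct. If play can be terminated and the undiscounted Shapley equation has a solution, then both algorithms approach that solution and stationary strategies attain it. However, each additional state can exponentiate the value. As a result, the horizon needed to approach the value is non-elementary: no fixed number of exponentials of the input size bounds it. The same holds for the number of bits needed to write a stationary strategy with bounded loss, even in floating point. In our example without payoffs, this happens exactly when $\beta_1<\beta_2$, however small the difference.

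We also bound the height of the tower from above. For a fixed $n$-state game with two actions per player, and $\beta_1=\beta_2\to\infty$, our example gives $n$ exponentials, and no game gives more than $3n$ exponentials of a polynomial. In turn-based games the value stays bounded in the same limit.

**Related work.** The corresponding bounds for unregularized games are doubly exponential. In concurrent reachability games, doubly exponentially small probabilities and doubly exponentially many value iterations are necessary and sufficient for a fixed accuracy [3], [4], [5]. With rational data, a nonzero long-run average value is at worst doubly exponentially small [5]. Recent complexity results use the fact that numbers of this size have short exponents [6], [7]. In turn-based games, a singly exponential $1/(1-\gamma)$ suffices for Blackwell optimality [8], [9]. We borrow from the Purgatory games of [3], [4] the idea of a chain in which each state magnifies the scale of its neighbor. There the magnification is a power, and here it is an exponential.

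Entropy games [10], [11] also have entropic payoffs, but they are turn-based and obey algebraic separation bounds. The work [11] bounds value iteration for general Shapley operators in terms of the size of a potential and a separation parameter. Our examples show that quantities of both kinds can be non-elementary in the model of [1]. Finiteness of the total entropy for one player is characterized in [12].

Bolte, Gaubert and Vigeral [13] use o-minimality to prove that long-run average values exist in a class of games containing ours. Our upper bound combines their viewpoint with a classical growth estimate for Hardy fields [14].

## II. Background

**Notation:** Logarithms are natural, $H$ is the Shannon entropy, and $h(q)=H(q,1-q)$. We write $\exp_0(s)=s$ and $\exp_{k+1}(s)=e^{\exp_k(s)}$. The norm $\|\cdot\|$ is the maximum norm.

### A. Entropy-Regularized Stochastic Games

A game has a finite state set $\mathcal X$, finite action sets $\mathcal U$ and $\mathcal W$, payoffs $\mathcal R(x,u,w)$ from player 2 to player 1, and transition probabilities $\mathcal P(x'|x,u,w)$. We allow these probabilities to sum to less than one. With the remaining probability, play stops and nothing further is earned. Replacing the stop by an absorbing state with payoff $\beta_2^{-1}\log|\mathcal W|-\beta_1^{-1}\log|\mathcal U|$ gives exactly the model of [1] and changes no value.

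Strategies $\boldsymbol\sigma,\boldsymbol\tau$ may depend on the whole history. Let $\sigma_t,\tau_t$ be the mixed actions that they prescribe at stage $t$. For $\beta_1,\beta_2\in(0,\infty)$ and an initial state $x$, the $N$-stage evaluation is
$$
\Phi_N(x;\boldsymbol\sigma,\boldsymbol\tau)=\mathbb E\sum_{t\le N}\Big[\mathcal R(X_t,U_t,W_t)+\frac{H(\sigma_t)}{\beta_1}-\frac{H(\tau_t)}{\beta_2}\Big],
$$
where the sum runs over the stages actually played. The two expected entropy sums are the causal entropies of [1]. The discounted evaluation weights stage $t$ by $\gamma^{t-1}$, so that
$$
\Phi_\gamma=(1-\gamma)\sum_{N\ge1}\gamma^{N-1}\Phi_N. \tag{1}
$$
Player 1 maximizes and player 2 minimizes. We denote the values by $V_N$ and $V_\gamma$.

### B. The Shapley Operator

For $V\in\mathbb R^{\mathcal X}$, put $Q(x,u,w)=\mathcal R(x,u,w)+\sum_{x'}\mathcal P(x'|x,u,w)V(x')$ and
$$
\mathcal L(V)(x,\sigma,\tau)=\sum_{u,w}\sigma_u\tau_wQ(x,u,w)+\frac{H(\sigma)}{\beta_1}-\frac{H(\tau)}{\beta_2}.
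$$
Let $\Psi(V)(x)=\max_\sigma\min_\tau\mathcal L(V)(x,\sigma,\tau)$. By [1], this one-shot game has a unique saddle point, characterized by
$$
\sigma_u\propto e^{\beta_1\sum_w\tau_wQ(x,u,w)},\qquad \tau_w\propto e^{-\beta_2\sum_u\sigma_uQ(x,u,w)}. \tag{2}
$$
Moreover, $V_N=\Psi^N(0)$, and $V_\gamma$ is the unique solution of $V=\Psi(\gamma V)$.

Set $V(X_t)=0$ once play has stopped. For every $V$ and all strategies, telescoping gives
$$
\Phi_N(x;\boldsymbol\sigma,\boldsymbol\tau)=V(x)-\mathbb EV(X_{N+1})+\mathbb E\sum_{t\le N}\big[\mathcal L(V)(X_t,\sigma_t,\tau_t)-V(X_t)\big]. \tag{3}
$$
We call the bracket the *drift* relative to $V$.

## III. Problem Statement

Call a game *terminable* if, from every state, uniformly random play eventually stops with positive probability. In a terminable game, we call a solution of $\Psi(V)=V$ the *total value*. Proposition 1 below justifies the name. Following Everett [15], the *patience* of a strategy is the supremum of $1/\pi$ over all nonzero action probabilities $\pi$ that it uses.

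**Problem 1:** In an $n$-state game that has a total value, how large can this value be? How much patience is needed to keep the loss bounded?

**Problem 2:** How large must $N$ or $1/(1-\gamma)$ be before the sign of $V_N$ or $V_\gamma$ shows which player wins in the long run?

## IV. The Size of Values and the Precision of Optimal Strategies

We begin with the part of the theory of [1] that survives without discounting.

**Proposition 1.** *Suppose that a terminable game has a solution $V^\star$ of $\Psi(V)=V$. Let $\boldsymbol\sigma^\star,\boldsymbol\tau^\star$ be the stationary strategies given by (2) for $V^\star$. Then, as $N\to\infty$,*
$$
\inf_{\boldsymbol\tau}\Phi_N(x;\boldsymbol\sigma^\star,\boldsymbol\tau)\to V^\star(x),\qquad \sup_{\boldsymbol\sigma}\Phi_N(x;\boldsymbol\sigma,\boldsymbol\tau^\star)\to V^\star(x).
$$
*Moreover, $V^\star=\lim_{N\to\infty}V_N=\lim_{\gamma\to1}V_\gamma$. In particular, the solution is unique.*

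**Proof:** See Appendix A. $\square$

### A. The Corridor Game

In the game $\Gamma_n(r)$, with $r\ge0$, a token occupies one of the cells $1,\dots,n$. Player 1 chooses *left* or *right*, and player 2 simultaneously chooses *hold* or *go*. From cell $i$ the token moves as follows.

| | hold | go |
|---|---|---|
| **left** | $i$ | $i-1$ |
| **right** | $i$ | $i+1$ |

A move to the right from cell $n$ stops the game. A move to the left from cell 1 hits a wall: the token stays in cell 1 and player 2 pays $r$. All other payoffs are zero. The game is terminable.

Put $\theta=\beta_2/\beta_1$. The *gaps* of a vector $V$ are
$$
d_0=\beta_2r,\qquad d_i=\beta_2\big(V(i)-V(i+1)\big)\quad(1\le i\le n),
$$
where $V(n+1)=0$. Suppose that *right* has probability $p$ and *go* has probability $q$ in cell $i$. With $a=d_{i-1}$ and $b=d_i$, the drift multiplied by $\beta_2$ is
$$
q\big((1-p)a-pb\big)+\theta h(p)-h(q). \tag{4}
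$$
Its maximum over $p$ is
$$
f(q;a,b)=qa-h(q)+\theta\log\big(1+e^{-q(a+b)/\theta}\big).
$$
Writing $\varphi(a,b)=\min_{q\in[0,1]}f(q;a,b)$, we obtain
$$
\beta_2\big(\Psi(V)(i)-V(i)\big)=\varphi(d_{i-1},d_i). \tag{5}
$$

We use two elementary facts:
$$
\min_{q\in[0,1]}\big(qa-h(q)\big)=-\log(1+e^{-a}), \tag{6}
$$
$$
qa-h(q)>0\quad\text{whenever } e^{1-a}\le q\le1. \tag{7}
$$
The second follows from $h(q)<q\log(e/q)$ on $(0,1]$.

These facts explain the construction. If a step to the left is worth $a$ to player 1, then player 2 can afford to play *go* only with probability below $e^{1-a}$. The token then rarely moves, and player 1 collects entropy almost for free. To deter this, a step to the right must cost player 1 at least about $e^a$. The next proposition makes this precise.

**Proposition 2.** *There is a continuous nondecreasing function $T:\mathbb R\to\mathbb R$ such that $\varphi(a,b)$ has the same sign as $T(a)-b$. For all $a$,*
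$$
T(a)\ge a+2\log(2^\theta-1). \tag{8}
$$
*For $a\ge\max\{\log2,\log(2/\theta)\}$,*
$$
\theta\big(a+\log(\theta/2)\big)e^{a-1}\le a+T(a)\le\theta\big(a+\log(2\theta)\big)e^{a}. \tag{9}
$$
*Hence there is $a_\theta\ge1$ such that*
$$
e^a\le T(a)\le\tfrac12e^{2a}\qquad(a\ge a_\theta). \tag{10}
$$
*For $\theta=1$ one may take $a_\theta=4$.*

**Proof:** See Appendix A. $\square$

Define $D_0=\beta_2r$ and $D_i=T(D_{i-1})$.

**Theorem 1.** *The game $\Gamma_n(r)$ always has a total value $V^\star$, and $\beta_2V^\star(1)=D_1+\dots+D_n$.*

*(i) If $\beta_2r\ge a_\theta$, then*
$$
\exp_n(\beta_2r)\le\beta_2V^\star(1)\le\exp_n(2\beta_2r).
$$

*(ii) If $r=0$, then for positive constants $c,C$ and a positive integer $k$ that depend only on $\theta$,*
$$
\begin{aligned}
-Cn\le\beta_2V^\star(1)&\le-cn &&\text{if }\beta_1>\beta_2,\\
V^\star(1)&=0&&\text{if }\beta_1=\beta_2,\\
\exp_{n-k}(1)\le\beta_2V^\star(1)&\le\exp_{n+k}(1)&&\text{if }\beta_1<\beta_2\text{ and }n\ge k.
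\end{aligned}
$$

**Proof:** By (5), the vector with gaps $D_i$ is a fixed point of $\Psi$.

Let $A=\max\{D_0,a_\theta\}$. By (10), monotonicity of $T$ and induction, $2D_i\le\exp_i(2A)$. Since $e^s\ge2s$, summation gives $\beta_2V^\star(1)\le\exp_n(2A)$. If $D_0\ge a_\theta$, then (10) also gives $D_i\ge\exp_i(D_0)$. This proves (i).

Now let $r=0$, and note that $\varphi(0,0)=(\theta-1)\log2$. If $\theta=1$, then $T(0)=0$ and all gaps vanish.

If $\theta>1$, the increment in (8) is positive. Thus all gaps are nonnegative, and $D_k\ge a_\theta$ for every sufficiently large $k$. Choose such a $k$ with $\exp_k(1)\ge2a_\theta$. Then $D_i\ge\exp_{i-k}(1)$ for $i\ge k$, and $\exp_n(2A)\le\exp_{n+k}(1)$.

If $\theta<1$, then $T(0)<0$. Also
$$
f(q;-C,-C)=\theta\log\big(2\cosh(qC/\theta)\big)-h(q)\ge\max\{\theta\log2,\,qC\}-h(q).
$$
For large $C$, the right side is positive on $[0,1]$, so $T(-C)>-C$. Hence $T$ maps $[-C,0]$ into $[-C,T(0)]$, and we may take $c=-T(0)$. $\square$

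One stage is worth at most $r+\beta_1^{-1}\log2$ to player 1. In the tower cases, the values computed in [1] therefore stay below half of their limit until $N$ or $1/(1-\gamma)$ is itself a tower of height $n-O(1)$.

### B. Lower Bounds for Strategy Synthesis

The next result does not depend on the algorithm. Although $\boldsymbol\tau^\star$ keeps the loss of player 2 bounded, every strategy with insufficient patience loses an unbounded amount.

**Theorem 2.** *In $\Gamma_n(r)$, let $\boldsymbol\tau$ be a possibly history-dependent strategy with patience less than $e^{D_{n-1}-1}$. Then some strategy $\boldsymbol\sigma$ satisfies*
$$
\liminf_{N\to\infty}\frac1N\Phi_N(1;\boldsymbol\sigma,\boldsymbol\tau)>0.
$$
*The threshold $e^{D_{n-1}-1}$ is at least $\exp_n(\beta_2r)/e$ if $\beta_2r\ge a_\theta$. It is at least $\exp_{n-k}(1)/e$ if $r=0$, $\beta_1<\beta_2$ and $n>k$.*

**Proof:** Every nonzero probability used by $\boldsymbol\tau$ is at least some $\pi>e^{1-D_{n-1}}$. For $\eta>0$, define
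$$
d_0=D_0,\qquad d_i=T(d_{i-1})-\eta\quad(1\le i<n),\qquad d_n=0.
$$
By continuity of $T$, we can fix $\eta$ so small that $\pi\ge e^{1-d_{n-1}}$. Let $V$ have these gaps. Player 1 replies as follows, where $q$ is the probability that $\boldsymbol\tau$ assigns to *go* at the current history.

- In a cell $i<n$, it plays the maximin action for $\mathcal L(V)$. Then (4) is at least $\varphi(d_{i-1},d_i)>0$.
- In cell $n$ with $q=0$, it plays uniformly. Then (4) equals $\theta\log2$.
- In cell $n$ with $q\ge\pi$, it plays *left*. Then (4) is at least $\min_{\pi\le s\le1}(sd_{n-1}-h(s))$, which is positive by (7).

The game never stops, and every drift is at least a fixed $\delta>0$. By (3), $\Phi_N\ge\delta N-2\|V\|$. The bounds on the threshold follow from the bounds on $D_i$ in the proof of Theorem 1. $\square$

**Corollary 1.** *Let $\beta_1=\beta_2=4$ and $n\ge2$. Suppose that an algorithm outputs a stationary strategy for player 2 in $\Gamma_n(1)$ that keeps $\Phi_N(1;\cdot,\cdot)$ bounded above against every opponent. If it lists the probabilities as binary fractions or binary floating-point numbers, then its output has at least $\exp_{n-2}(4)$ bits.*

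**Proof:** By Theorem 2, some nonzero probability is at most $e/\exp_n(4)$. A positive number written with $L$ bits in either format is at least $2^{-2^L}$. Hence $2^L\log2\ge\exp_{n-1}(4)-1$, which implies the claim. $\square$

We next turn to Problem 2. Let $\Gamma_n'$ be obtained from $\Gamma_n(1)$ by adding two states. The initial state $0$ pays $1$ and leads to cell 1, whatever the actions. A move to the right from cell $n$ now leads to an absorbing trap with payoff $-1$ per stage. This game never stops, has deterministic transitions, and has payoffs in $\{-1,0,1\}$.

The long-run average value $\lim_N V_N/N$ exists by [13, Theorem 3], which gives this limit for every nonexpansive map definable in an o-minimal structure. The operator $\Psi$ is such a map; see Section IV-C.

**Theorem 3.** *Let $\beta_1=\beta_2=\beta\ge4$ and $M=\exp_n(\beta)$. In $\Gamma_n'$,*
$$
V_N(0)\ge\tfrac34\quad\text{for }1\le N\le M,\qquad V_\gamma(0)\ge\tfrac34\quad\text{for }\frac1{1-\gamma}\le M.
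$$
*Nevertheless, $V_N(0)\to-\infty$ as $N\to\infty$, $V_\gamma(0)\to-\infty$ as $\gamma\to1$, and*
$$
-\frac1{\beta M}\le\lim_{N\to\infty}\frac{V_N(0)}N<0.
$$

**Proof:** Let $V^\star$ and $\boldsymbol\sigma^\star$ belong to $\Gamma_n(1)$. Let player 1 play uniformly in state 0, follow $\boldsymbol\sigma^\star$ in the cells $i<n$, and play *left* in cell $n$. The first stage is worth at least 1, and the trap is never reached.

The drift relative to $V^\star$ is nonnegative in the cells $i<n$. In cell $n$, it is at least $-e^{-D_{n-1}}/\beta\ge-1/(\beta M)$ by (6). Since $V^\star$ is largest in cell 1, applying (3) from the second stage gives
$$
\Phi_N\ge1-\frac{N-1}{\beta M}
$$
against every opponent. By (1), $\Phi_\gamma\ge1-\gamma/((1-\gamma)\beta M)$. This proves all the lower bounds.

For the upper bounds, let $V$ vanish at the trap and have gaps $d_0=\beta$ and $d_i=T(d_{i-1})+1$. Put $V(0)=V(1)+2$. Then $\Psi(V)-V$ equals $-1$ at the two added states and is negative in every cell. The stationary minimax strategy for $\mathcal L(V)$ thus keeps every drift at most some $-\delta<0$. By (3), it guarantees $\Phi_N\le2\|V\|-\delta N$. By (1), it guarantees $\Phi_\gamma\le2\|V\|-\delta/(1-\gamma)$. $\square$

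**Remark:** The reply in Theorem 2 never leaves the corridor. Hence player 2 also needs patience at least $M/e$ to hold the long-run average of $\Gamma_n'$ at or below zero.

### C. An Upper Bound on the Height

We now fix an arbitrary game with real data and a ratio $\theta>0$. We put $\beta_2=\beta$ and $\beta_1=\beta/\theta$, and let $\beta\to\infty$.

Call a set or function *definable* if it is first-order definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$. The map $(\beta,V)\mapsto\Psi(V)$ is definable. We use two published results.

- Every definable subset of $\mathbb R$ is a finite union of points and intervals; that is, the structure is o-minimal [16]. Consequently, a definable function on a half-line is eventually differentiable and of constant sign, and the germs at $+\infty$ of such functions form an ordered field closed under differentiation [17].
- The real field with all power functions $s\mapsto s^\alpha$, $\alpha\in\mathbb R$, is also o-minimal. Every function on a half-line that is definable in it is eventually bounded by a power of its argument [18].

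The following estimate is classical; see [14]. We include a proof for completeness.

**Proposition 3.** *Let $K\supseteq\mathbb R(\beta)$ be a field of definable germs that is closed under differentiation and has transcendence degree at most $m$ over $\mathbb R(\beta)$. Then each $F\in K$ satisfies $|F|\le\exp_m(\beta^C)$ for some $C$ and all large $\beta$.*

**Proof:** See Appendix A. $\square$

Call a game *turn-based* if, in each state, payoffs and transitions depend on the action of at most one player.

**Theorem 4.** *Fix an $n$-state game and $\theta>0$, and put $m=n(|\mathcal U|+|\mathcal W|-1)$. There are $C$ and $\beta_0$, depending on the game and on $\theta$, such that the following hold for $\beta\ge\beta_0$.*

*(i) If the game is terminable and has a total value at $\beta$, then $\beta\|V^\star\|$ and the patience of $\boldsymbol\sigma^\star$ and $\boldsymbol\tau^\star$ are at most $\exp_m(\beta^C)$.*

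*(ii) If the game in (i) is also turn-based, then $\|V^\star\|\le C$.*

*(iii) In any game, for each state $x$, the sign of $V_\gamma(x)$ is constant on the range $1/(1-\gamma)>\exp_{m+1}(\beta^C)$.*

**Proof:** *Step 1: the equilibrium satisfies rational differential equations.* Let $\gamma<1$, or let $\gamma=1$ and the game be terminable. Put $v=\beta V$ and
$$
A_x(u,w)=\beta\mathcal R(x,u,w)+\gamma\sum_{x'}\mathcal P(x'|x,u,w)v(x').
$$
Fix reference actions $u_0,w_0$. By (2), the equation $V=\Psi(\gamma V)$ and its saddle points are described by the following equations at each state:
$$
\begin{aligned}
v(x)-\sigma^{\top}A_x\tau-\theta H(\sigma)+H(\tau)&=0,\\
\theta\log(\sigma_u/\sigma_{u_0})-(A_x\tau)_u+(A_x\tau)_{u_0}&=0\qquad(u\ne u_0),\\
\log(\tau_w/\tau_{w_0})+(\sigma^{\top}A_x)_w-(\sigma^{\top}A_x)_{w_0}&=0\qquad(w\ne w_0).
\end{aligned}
$$
The unknown $y\in\mathbb R^m$ consists of $v$ and the probabilities of the non-reference actions. There is at most one solution, by [1] for $\gamma<1$ and by Proposition 1 for $\gamma=1$.

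At a solution, the derivatives of the first equation with respect to the probabilities vanish, by the other two equations. All remaining partial derivatives are rational in $(\beta,\gamma,y)$. The Jacobian in $y$ is therefore block triangular. One diagonal block is $I-\gamma P$, where $P$ is the transition matrix under the equilibrium. It is invertible because $\gamma<1$ or because fully mixed play stops almost surely. The other diagonal blocks, one per state, are
$$
\begin{pmatrix}-\theta\nabla^2H(\sigma)&-B\\ B^{\top}&-\nabla^2H(\tau)\end{pmatrix},
$$
where $B_{uw}=A_x(u,w)-A_x(u,w_0)-A_x(u_0,w)+A_x(u_0,w_0)$. Their symmetric parts are positive definite, so they are invertible too.

By the implicit function theorem, $y$ is analytic in the parameters and
$$
\partial_\beta y=G_1(\beta,\gamma,y),\qquad\partial_\gamma y=G_2(\beta,\gamma,y). \tag{11}
$$
The entries of $G_1,G_2$ lie in a ring $\mathcal A=\mathbb R[\beta,\gamma,y,1/\Delta]$, where the polynomial $\Delta$ vanishes at none of the solutions considered.

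*Step 2: proof of (i).* The set of $\beta$ at which a total value exists is definable. If it is bounded, there is nothing to prove. Otherwise it contains a half-line, on which $y(\beta,1)$ is definable. By (11), the field $\mathbb R(\beta,y(\beta,1))$ is closed under differentiation. Apply Proposition 3 to each $v(x)$ and to the reciprocal of each probability.

*Step 3: proof of (ii).* Put $s=e^\beta$ and $\xi_x=e^{v(x)}$. In a state controlled by player 1 or player 2, respectively, the fixed-point equation reads
$$
\xi_x=\frac1{|\mathcal W|}\Big(\sum_ue^{A_x(u)/\theta}\Big)^{\theta}\qquad\text{or}\qquad\xi_x=|\mathcal U|^{\theta}\Big(\sum_we^{-A_x(w)}\Big)^{-1}.
$$
Each exponential here is a product of real powers of $s$ and the $\xi_{x'}$. The unique solution $\xi(s)$ is thus definable with power functions alone. By [18], $s^{-C}\le\xi_x\le s^C$ for all large $s$ in its domain. This says that $|V^\star(x)|\le C$.

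*Step 4: proof of (iii).* Fix $x$. For each $\beta$, the function $\gamma\mapsto V_\gamma(x)$ is analytic and definable on $(0,1)$. It therefore vanishes identically or has finitely many zeros. Let $S$ be the definable set of $\beta$ for which the zero set is finite and nonempty. Outside $S$ the sign is constant, so we may assume that $S$ contains a half-line. Let $g(\beta)$ be the largest zero, and put
$$
K=\mathbb R\big(\beta,\,g(\beta),\,y(\beta,g(\beta))\big).
$$

We claim that $g'\in K$. By (11), total differentiation in $\beta$ and in $\gamma$ defines derivations $\mathcal D_\beta,\mathcal D_\gamma$ of $\mathcal A$. Let $F_j=\mathcal D_\gamma^jv(x)$. Since $\mathcal A$ is Noetherian, finitely many elements $F_0,\dots,F_J$ generate the ideal of all the $F_j$. For $\beta\in S$, analyticity shows that some $F_j$ is nonzero at $\gamma=g(\beta)$. Hence one of $F_0,\dots,F_J$ is nonzero there.

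It follows that there is a least $j$ for which $F_j$ has a nonzero germ along the curve $\gamma=g(\beta)$, and $j\ge1$. Differentiating $F_{j-1}=0$ along the curve gives
$$
g'=-\mathcal D_\beta F_{j-1}/F_j\in K.
$$
By (11), $K$ is closed under differentiation. Its transcendence degree over $\mathbb R(\beta)$ is at most $m+1$. Proposition 3 now bounds $1/(1-g)$. $\square$

For two actions per player, $m=3n$. Theorems 1 and 4 therefore place the largest possible height, as $\beta\to\infty$, between $n$ and $3n$. Theorems 2 and 3 show that linear height is also needed in the bounds on patience and on the last change of sign.

## V. A Numerical Example

Consider the corridor without payoffs, with $\beta_1=1/2$ and $\beta_2=1$. Here $\theta=2$, so (8) gives $D_1\ge2\log3$. By (9), $T(a)\ge a(2e^{a-1}-1)$ for $a\ge\log2$. Iterating this inequality gives the following lower bounds on $D_n$, and hence on the value.

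| Number of cells | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $V^\star(1)$ exceeds | $2.19$ | $12$ | $10^6$ | $e^{10^6}$ | $e^{e^{10^6}}$ |

One stage is worth at most $2\log2<1.4$. With four cells, equilibrium play thus stops almost surely, but its expected length exceeds $e^{10^6}/1.4$. With six cells, Theorem 2 shows that a stationary strategy with bounded loss needs more than $e^{10^6}$ bits in floating point.

Now exchange the two parameters, so that $\theta=1/2$. We have $h(q)<\frac12\log2$ for $q\le0.1$ and $h(q)<4q$ for $q\ge0.1$. Hence $C=4$ works in Theorem 1, and the value of the four-cell corridor lies in $[-32,0)$.

## VI. Conclusions and Future Work

Entropy regularization with simultaneous moves allows each state to exponentiate the scale of its neighbor. Undiscounted values, the patience needed for bounded loss, and reciprocals of nonzero average values can all be towers whose height is linear in the number of states.

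These are worst-case results. The construction uses the fact that the pair (*left*, *hold*) pays exactly zero. It does not affect the geometric convergence at a fixed $\gamma$ proved in [1], and it gives no lower bound for approximating the average value to a fixed accuracy. Corollary 1 does not exclude symbolic descriptions of strategies.

Two questions remain. The first is the exact height between $n$ and $3n$. The second is an upper bound at a fixed $\beta$ in terms of the bit size of the game, which Theorem 4 does not provide because its constants depend on the game.

## Appendix A

**Proof of Proposition 1:** By (2), every mixed action $\tau$ satisfies
$$
\mathcal L(V^\star)(x,\sigma^\star,\tau)-V^\star(x)=\beta_2^{-1}\mathrm{KL}(\tau\,\|\,\tau^\star),
$$
where KL is the relative entropy. Let $\mu$ and $\mu^\star$ be the laws of the history up to $X_{N+1}$ under $(\boldsymbol\sigma^\star,\boldsymbol\tau)$ and $(\boldsymbol\sigma^\star,\boldsymbol\tau^\star)$. Identity (3), the chain rule for relative entropy and the Gibbs variational inequality give
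$$
\begin{aligned}
\Phi_N(x;\boldsymbol\sigma^\star,\boldsymbol\tau)&=V^\star(x)+\beta_2^{-1}\mathrm{KL}(\mu\,\|\,\mu^\star)-\mathbb E_\mu V^\star(X_{N+1})\\
&\ge V^\star(x)-\beta_2^{-1}\log\mathbb E_{\mu^\star}e^{\beta_2V^\star(X_{N+1})}.
\end{aligned}
$$
The equilibrium strategies are stationary and fully mixed, so under them play stops almost surely. The last term therefore tends to zero, and it does not depend on $\boldsymbol\tau$. Exchanging the players, we obtain $\varepsilon_N\to0$ such that
$$
V^\star(x)-\varepsilon_N\le\inf_{\boldsymbol\tau}\Phi_N(x;\boldsymbol\sigma^\star,\boldsymbol\tau)\le V_N(x)\le\sup_{\boldsymbol\sigma}\Phi_N(x;\boldsymbol\sigma,\boldsymbol\tau^\star)\le V^\star(x)+\varepsilon_N.
$$
By (1), the same two strategies show that
$$
|V_\gamma(x)-V^\star(x)|\le(1-\gamma)\sum_{N\ge1}\gamma^{N-1}\varepsilon_N,
$$
which tends to zero as $\gamma\to1$. $\square$

**Proof of Proposition 2:** The function $\varphi$ is continuous and is nondecreasing in $a$. Taking $p=1/2$ in (4) and using (6) gives
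$$
\varphi(a,b)\ge\theta\log2-\log\big(1+e^{(b-a)/2}\big).
$$
This is positive for $b<a+2\log(2^\theta-1)$. On the other hand, (6) provides $q>0$ with $qa-h(q)<0$, so $\varphi(a,b)<0$ for large $b$.

Suppose that $\varphi(a,b)\le0$. Since $f(0;a,b)=\theta\log2>0$, the minimum is attained at some $q>0$. For this $q$, the function $f$ is strictly decreasing in $b$. Thus $\varphi(a,b')<0$ for all $b'>b$. It follows that $\varphi(a,\cdot)$ has exactly one zero $T(a)$, with the stated signs on either side, and that (8) holds. Continuity and monotonicity of $T$ follow from this sign pattern and the corresponding properties of $\varphi$.

For the lower bound in (9), let $b=T(a)$, let $q>0$ be a minimizer, and put $z=e^{-q(a+b)/\theta}$. Then
$$
0<\theta\log(1+z)=h(q)-qa\le e^{-a},
$$
where the last step uses (6). By (7), $q<e^{1-a}$. Since $e^{-a}/\theta\le1/2$, we also have
$$
z\le\exp(e^{-a}/\theta)-1\le2e^{-a}/\theta.
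$$
Thus $q(a+b)\ge\theta(a+\log(\theta/2))\ge0$. Dividing by $q$ gives the lower bound.

For the upper bound, take $q=e^{-a}\le1/2$, and choose $b$ with $a+b=\theta(a+\log(2\theta))e^a$. Then
$$
qa-h(q)=(1-q)\log(1-q)\le-q/2,
$$
while
$$
\theta\log\big(1+e^{-q(a+b)/\theta}\big)\le\theta e^{-q(a+b)/\theta}=q/2.
$$
Hence $\varphi(a,b)\le0$, and so $T(a)\le b$.

The bounds (9) imply (10) for large $a$. For $\theta=1$, it suffices that $(a-\log2-e)e^{a-1}\ge a$ and $2(a+\log2)\le e^a$. Both hold for $a\ge4$. $\square$

**Proof of Proposition 3:** All inequalities are between germs. For $F,G\in K$ with $F,G\ge\beta$, write $F\prec G$ if $F^k\le G$ for every positive integer $k$. Consider a chain
$$
\beta=F_0\prec F_1\prec\dots\prec F_s.
$$
The ratio of two distinct monomials in the $F_j$ tends to $0$ or $\infty$. So the $F_j$ are algebraically independent over $\mathbb R$, and $s\le m$. Fix a chain of maximum length. Every element of $K$ is then bounded in absolute value by a power of $F_s$.

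For $j\ge1$, let $G=F_j'/F_j$, which is a positive element of $K$. We claim that $G^k\le F_j$ for every $k$. Otherwise, for some $k$,
$$
\big(F_j^{-1/k}\big)'=-\tfrac1k\,G\,F_j^{-1/k}<-\tfrac1k,
$$
which is impossible for a positive function on a half-line.

Since $G$ cannot be inserted into the chain, $G\le F_{j-1}^k$ for some $k$. The function $F_{j-1}$ is eventually increasing and is at least $\beta$. Integration therefore gives
$$
\log F_j\le O(1)+\beta F_{j-1}^k\le F_{j-1}^{k+2}.
$$
Hence every power of $F_j$ is at most $\exp(F_{j-1}^{k+3})$. By induction on $j$, every power of $F_j$ is at most $\exp_j(\beta^C)$ for some $C$. Taking $j=s\le m$ completes the proof. $\square$
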